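\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Psibar}{\bar\Psi}

\title{The Exact $L_1$ Distortion of the Hamming Transportation Norm
over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich's $\Phi$-$\Psi$ inequality bounds the transportation norm of the
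Hamming space $\X^n$ by a sum of total variation norms of marginals. Averaged
over the orderings of the coordinates, it loses a factor of at most $(n+1)/2$.
We prove that for $|\X|\ge 2n$ no $L_1$ norm does better: the Wasserstein space
over $\X^n$ has $L_1$ distortion exactly $(n+1)/2$. For weighted Hamming metrics
we determine the large-alphabet limit of the distortion to within an additive
$1/2$. A large alphabet is needed. The factor can be lowered whenever
$|\X|\le n/(200\ln n)$, and on the binary cube it can be lowered to
$n/4+O(\sqrt{n\ln n})$.
\end{abstract}

\section{Introduction}
\subsection{Background}
To apply the martingale method to dependent random variables, one has to bound
the integral of a Lipschitz function against a difference $\kappa$ of two
conditional laws. The best such bound is the transportation norm
$\nrm{\kappa}_\Phi$, the value of a linear program in exponentially many
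variables. Kontorovich and Ramanan \cite{KR} dominated it by an explicit
quantity $\nrm{\kappa}_\Psi$, and Kontorovich \cite{K} extended their inequality
to weighted Hamming metrics. The $\Psi$-norm is a sum of absolute values of
linear functionals of $\kappa$, which is why it leads to total variation mixing
coefficients. We ask how close to the $\Phi$-norm any bound of that form can
come.

This is the same as asking for the least distortion with which the
Wasserstein-1 space over $\X^n$ embeds into $L_1$. Its order of magnitude is
known. Upper bounds come from tree metrics, as in Charikar \cite{Ch}, and the
$\Psi$-norm is an instance. For the binary cube, Khot and Naor \cite{KN} used
quotients by good codes to prove a lower bound $cn$, with an unspecified
constant $c>0$. Gartland and Ostrovskii \cite{GO} and Gartland, Ostrovskii,
Rabani and Young \cite{GORY} recently found the order of the distortion for all
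grids, again up to universal constants, by summing a Sobolev-type inequality
over many scales. Dilworth, Kutzarova and Ostrovskii \cite{DKO} computed a
minimal projection onto the cycle space of the binary cube, which gives the
upper bound $(n+1)/2$ there. Minimality of a projection gives no lower bound
for general embeddings.

In this paper we find the exact value, $(n+1)/2$, for every $n$ and every
alphabet with at least $2n$ letters (Theorem~\ref{thm:main}). It is attained by
the $\Psi$-norm averaged over the orderings of the coordinates. The upper bound
is easy, and the content of the theorem is the lower bound. We take from
\cite{GO,GORY} the plan of testing an embedding at many scales at once. The new
ingredient is a Sobolev inequality with no loss in the constant
(Theorem~\ref{thm:sobolev}).

For a weight vector $w$, the distortion tends, as the alphabet grows, to a limit
between $\Lambda(w)/2$ and $(\Lambda(w)+1)/2$, where
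\begin{equation}\label{eq:Lambda}
\Lambda(w)=\max_{\emptyset\ne T\subset\{1,\dots,n\}}
\frac{\bigl(\sum_{i\in T}w_i\bigr)^2}{\sum_{i\in T}w_i^2}
\end{equation}
(Theorem~\ref{thm:weights}). For small alphabets we prove a lower bound in terms
of the sizes of optimal codes, and an inequality that improves on the averaged
$\Psi$-norm. Together they show that, with unit weights, the distortion is
asymptotic to $n/2$ if and only if the alphabet size tends to infinity with $n$.
For the binary cube they place it between $0.139n-6$ and
$n/4+O(\sqrt{n\ln n})$, which asymptotically halves the bound from \cite{DKO}
(Corollary~\ref{cor:small}). We do not determine the leading constant for a
fixed alphabet. Section~\ref{sec:apps} gives the consequence for martingale
differences.

\subsection{Notational conventions}
The alphabet $\X$ is a finite set with $q\ge2$ letters, and
$[n]=\{1,\dots,n\}$. For a word $x$ we write $x_i^j=(x_i,\dots,x_j)$ and
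$x_T=(x_i)_{i\in T}$; juxtaposition of words means concatenation. The point mass
at $x$ is $\delta_x$, the indicator of a set $A$ is $\one_A$, and
$(z)_+=\max(z,0)$. Signed measures on finite sets are identified with functions,
and $\TV{\cdot}=\frac12\nrm{\cdot}_1$. We write $\law(\cdot)$ for a law, $H$ for
Shannon entropy and $\KL$ for relative entropy, both with natural logarithms.

\section{Optimality of the linear programming inequality}
Fix $n\ge1$ and $w\in(0,\infty)^n$. We use the following objects, and drop $w$
from the notation when $w_i\equiv1$.
\begin{enumerate}
\item $K_n$ is the space of functions $\X^n\to\RR$, with
$\ip{\kappa}{g}=\sum_x\kappa(x)g(x)$, and $K_n^0$ is the subspace where
$\sum_x\kappa(x)=0$.
\item The \emph{weighted Hamming metric} is $d_w(x,y)=\sum_{i:x_i\ne y_i}w_i$.
An \emph{$i$-edge} is a measure $\delta_x-\delta_y$ where $x$ and $y$ differ in
coordinate $i$ only.
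\item The \emph{marginal} of $\kappa\in K_n$ on $T\subset[n]$ is
$\kappa_T(z)=\sum_{x:x_T=z}\kappa(x)$, $z\in\X^T$. We put
\[
\tau_k(\kappa)=\binom nk^{-1}\sum_{|T|=k}\TV{\kappa_T}.
\]
\item The \emph{$\Phi$-norm}, or \emph{transportation norm}, of
$\kappa\in K_n^0$ is
\[
\nrm{\kappa}_{\Phi,w}=\max\bigl\{\ip{\kappa}{\varphi}:
|\varphi(x)-\varphi(y)|\le d_w(x,y)\text{ for all }x,y\bigr\}.
\]
\item For a permutation $\pi$ of $[n]$ and $\kappa\in K_n^0$,
\[
\Psi^\pi_w(\kappa)=\sum_{j=1}^n w_{\pi(j)}
\TV{\kappa_{\{\pi(j),\dots,\pi(n)\}}}.
\]
For unit weights, the average of $\Psi^\pi$ over all $\pi$ is
$\Psibar=\tau_1+\dots+\tau_n$.
\item An \emph{$\ell_1$-seminorm} is a finite sum
$N(\kappa)=\sum_r|\ip{\kappa}{g_r}|$ with $g_r\in K_n$. The \emph{distortion}
$D(q,w)$ is the infimum of the numbers $D$ for which some $\ell_1$-seminorm
satisfies
\begin{equation}\label{eq:dist}
\nrm{\kappa}_{\Phi,w}\le N(\kappa)\le D\nrm{\kappa}_{\Phi,w},
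\qquad\kappa\in K_n^0.
\end{equation}
For unit weights we write $D(q,n)$.
\item The \emph{random relabeling} $\sigma$ acts on $\X^n$ by applying
independent uniform permutations of $\X$ to the $n$ coordinates. It acts on
$K_n$ by $\sigma\kappa=\sum_x\kappa(x)\delta_{\sigma x}$.
\end{enumerate}

\begin{rem}\label{rem:facts}
On $K_n^0$, the two norms of \cite{K} are $\nrm{\cdot}_{\Phi,w}$ and
$\Psi_w^{\mathrm{id}}$. After renumbering the coordinates, the main theorem of
that paper gives
\begin{equation}\label{eq:phipsi}
\nrm{\kappa}_{\Phi,w}\le\Psi^\pi_w(\kappa)
\qquad\text{for all $\pi$ and all }\kappa\in K_n^0.
\end{equation}
Any nonnegative combination of the functionals $\TV{\kappa_T}$ is an
$\ell_1$-seminorm. We also use four standard facts.
\begin{enumerate}
\item[(a)] For probability measures $\mu,\nu$, Kantorovich duality identifies
$\nrm{\mu-\nu}_{\Phi,w}$ with the minimum of $\E d_w(X,Y)$ over their couplings.
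In particular it is at least the distance between their supports.
\item[(b)] If a seminorm $N$ is at most $Dw_i$ on every $i$-edge, for every $i$,
then $N\le D\nrm{\cdot}_{\Phi,w}$ on $K_n^0$. To see this, take an optimal
coupling and move the mass one coordinate at a time.
\item[(c)] Removing letters or coordinates does not increase $D(q,w)$, by (a).
\item[(d)] Fix an $i$-edge $e^{(i)}$ for each $i$, so that $\sigma e^{(i)}$ is a
uniformly random $i$-edge, and put
\[
\mathcal I(g)=\sum_{i=1}^n\E|\ip{\sigma e^{(i)}}{g}|.
\]
Let $F$ be a seminorm on $K_n$ that vanishes on constants. If
$F(\one_A)\le\mathcal I(\one_A)$ for all $A\subset\X^n$, then $F\le\mathcal I$.
Indeed, every $g$ can be written as $c+\sum_l c_l\one_{A_l}$ with $c_l>0$ and
nested sets $A_l$, and then $\mathcal I(g)=\sum_l c_l\,\mathcal I(\one_{A_l})$.
\end{enumerate}
\end{rem}

Our main result is the following.

\begin{thm}\label{thm:main}
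Suppose that there is a prime power $p$ with $n\le p\le q$, as is the case when
$q\ge2n$. Then
\[
D(q,n)=\frac{n+1}{2},
\]
and the infimum is attained by $N=\Psibar$.
\end{thm}

\begin{rem}
The theorem also covers nonlinear embeddings. For every finite metric space, the
infimal bi-Lipschitz distortion of its Wasserstein-1 space in $L_1$ equals the
infimal distortion of linear maps from its transportation norm into
finite-dimensional $\ell_1$ spaces. This is due to Naor and Schechtman
\cite[Lemma 3.1]{NS}; the general form is \cite[Eq.~(1.3)]{GO}. Hence $D(q,w)$
is the $L_1$ distortion of the Wasserstein space over $(\X^n,d_w)$.
\end{rem}

The proof rests on the fact that second moments under random relabeling depend
only on the Euclidean norms of the marginals.

\begin{lem}\label{lem:second}
For every $g\in K_n$ there are real numbers $b_T$, $T\subset[n]$, such that
\[
\E\ip{\sigma\kappa}{g}^2=\sum_{T\subset[n]}b_T\nrm{\kappa_T}_2^2
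\qquad\text{for all }\kappa\in K_n.
\]
\end{lem}
\begin{proof}
The law of $(\sigma x,\sigma y)$ depends only on the set $\{i:x_i=y_i\}$. By
M\"obius inversion on the subsets of $[n]$, there are numbers $b_T$ with
\[
\E[g(\sigma x)g(\sigma y)]=\sum_{T:\,x_T=y_T}b_T,\qquad x,y\in\X^n.
\]
Multiply by $\kappa(x)\kappa(y)$ and sum over $x$ and $y$. The coefficient of
$b_T$ is $\sum_{x,y:\,x_T=y_T}\kappa(x)\kappa(y)=\nrm{\kappa_T}_2^2$.
\end{proof}

Our test measures come from Reed--Solomon codes, as in Shamir's secret sharing
scheme \cite{Sh}. Let $\X=\FF_p$ with $p\ge n$, and fix distinct
$a_1,\dots,a_n\in\FF_p$. To a polynomial $f$ associate the word
$(f(a_1),\dots,f(a_n))$. For $0\le k<n$, let $B_k$ be the set of words of the
monic polynomials of degree $k$, and $C_k$ the set of words of the polynomials of
degree less than $k$ (so $C_0=\{0\}$). Put
\[
\zeta^{(k)}=\one_{B_k}-\one_{C_k},\qquad \kappa^{(k)}=p^{-k}\zeta^{(k)}.
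\]
Distinct polynomials of degree at most $k$ agree at no more than $k$ points.
Therefore $B_k$ and $C_k$ have $p^k$ elements each, and $\kappa^{(k)}$ is a
difference of two probability measures whose supports are at Hamming distance at
least $n-k$. The same is true of $\sigma\kappa^{(k)}$.

Theorem~\ref{thm:main} will follow from

\begin{thm}\label{thm:sobolev}
Let $\X=\FF_p$, where $p\ge n$ is a prime power. Every $\ell_1$-seminorm $N$
satisfies
\begin{equation}\label{eq:sobolev}
\sum_{k=0}^{n-1}\E N(\sigma\kappa^{(k)})\le\sum_{i=1}^n\E N(\sigma e^{(i)}).
\end{equation}
\end{thm}
\begin{proof}
We first compute the marginals of $\zeta^{(k)}$. If $|T|\le k$, Lagrange
interpolation shows that the linear map $x\mapsto x_T$ takes $C_k$ onto
$\FF_p^T$. Both $C_k$ and its coset $B_k$ then have uniform marginals on $T$, so
$\zeta^{(k)}_T=0$. If $|T|>k$, the map $x\mapsto x_T$ is injective on
$B_k\cup C_k$, so $\zeta^{(k)}_T$ has exactly $2p^k$ nonzero values, each equal
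to $\pm1$. Hence, for every $T\subset[n]$,
\[
\sum_{k=0}^{n-1}p^{-k}\nrm{\zeta^{(k)}_T}_2^2=2|T|
=\sum_{i=1}^n\nrm{e^{(i)}_T}_2^2.
\]
By Lemma~\ref{lem:second}, every $g\in K_n$ satisfies the identity
\begin{equation}\label{eq:identity}
\sum_{k=0}^{n-1}p^{-k}\,\E\ip{\sigma\zeta^{(k)}}{g}^2
=\sum_{i=1}^n\E\ip{\sigma e^{(i)}}{g}^2.
\end{equation}

Now let $g=\one_A$. Then $\ip{\sigma\zeta^{(k)}}{g}$ is an integer, so its
absolute value is at most its square. The number $\ip{\sigma e^{(i)}}{g}$ lies in
$\{-1,0,1\}$, so its absolute value equals its square. Thus \eqref{eq:identity}
gives
\[
\sum_{k=0}^{n-1}\E|\ip{\sigma\kappa^{(k)}}{g}|\le\mathcal I(g).
\]
By Remark~\ref{rem:facts}(d) this holds for all $g\in K_n$. Summing over the
functions $g_r$ that define $N$ proves \eqref{eq:sobolev}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On an edge we have $\tau_k=k/n$, and so $\Psibar=(n+1)/2$. By \eqref{eq:phipsi}
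and Remark~\ref{rem:facts}(b), $\Psibar$ satisfies \eqref{eq:dist} with
$D=(n+1)/2$. This part holds for every alphabet.

For the lower bound we may take $\X=\FF_p$, by Remark~\ref{rem:facts}(c). If $N$
is an $\ell_1$-seminorm with $N\ge\nrm{\cdot}_\Phi$ on $K_n^0$, then
$N(\sigma\kappa^{(k)})\ge n-k$, and \eqref{eq:sobolev} gives
\begin{equation}\label{eq:avgedge}
\frac1n\sum_{i=1}^n\E N(\sigma e^{(i)})\ge\frac1n\sum_{k=0}^{n-1}(n-k)
=\frac{n+1}2.
\end{equation}
Every edge has $\Phi$-norm $1$, so \eqref{eq:dist} forces $D\ge(n+1)/2$.
\end{proof}

\begin{rem}
Comparing an integer with its square is also the device behind the hypermetric
inequalities for $L_1$ metrics \cite{DL}. It loses nothing here when $A$ is
defined by fixing some coordinates, since the marginals of $\zeta^{(k)}$ take
only the values $0$ and $\pm1$. These are the sets from which $\Psibar$ is built.
\end{rem}

\section{Weights and small alphabets}
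For unequal weights the orderings should no longer be averaged uniformly. Recall
$\Lambda(w)$ from \eqref{eq:Lambda}; it equals $n$ for unit weights.

\begin{thm}\label{thm:weights}
For all $w\in(0,\infty)^n$ and $q\ge2$, some convex combination of the
$\Psi^\pi_w$ satisfies \eqref{eq:dist} with $D=(\Lambda(w)+1)/2$. Moreover,
\[
\frac{\Lambda(w)}2\le\lim_{q\to\infty}D(q,w)\le\frac{\Lambda(w)+1}2.
\]
\end{thm}
\begin{proof}
Put $D_0=(\Lambda(w)+1)/2$. The value of $\Psi^\pi_w$ on an $i$-edge is
\[
c_i(\pi)=\sum_{j\le\pi^{-1}(i)}w_{\pi(j)}.
\]
By \eqref{eq:phipsi} and Remark~\ref{rem:facts}(b), we need a random $\pi$ with
$\E c_i(\pi)\le D_0w_i$ for all $i$. By the minimax theorem it suffices to find,
for each $y\in[0,\infty)^n$, one $\pi$ with
$\sum_iy_ic_i(\pi)\le D_0\sum_iy_iw_i$. List the coordinates in nonincreasing
order of $y_i/w_i$, which is Smith's scheduling rule \cite{Sm}. Each set
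$T_s=\{i:y_i/w_i>s\}$ is an initial segment of this ordering, so
\[
\sum_{i\in T_s}w_ic_i(\pi)
=\frac12\Bigl(\sum_{i\in T_s}w_i\Bigr)^2+\frac12\sum_{i\in T_s}w_i^2
\le D_0\sum_{i\in T_s}w_i^2.
\]
Integrating over $s\in(0,\infty)$ gives the required inequality.

By Remark~\ref{rem:facts}(c) the limit exists, and in proving the lower bound we
may delete the coordinates outside a maximizing set in \eqref{eq:Lambda}. So
assume $\Lambda(w)=\nrm w_1^2/\nrm w_2^2$. Let $0<h\le\min_iw_i$, and put
$m_i=\lfloor w_i/h\rfloor$ and $M=\sum_im_i$. Take a prime $p\ge M$ and an
alphabet with $q\ge p^M$. Embedding each $\FF_p^{m_i}$ in $\X$ identifies
$\FF_p^M=\prod_i\FF_p^{m_i}$ with a subset of $\X^n$. On this subset $d_w$ is at
least $h$ times the Hamming metric of $\FF_p^M$. Changing one of the $m_i$ field
coordinates in block $i$ moves a point by exactly $w_i$.

If $N$ satisfies \eqref{eq:dist}, then Theorem~\ref{thm:sobolev}, applied on
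$\FF_p^M$ to the restriction of $N$, gives
\[
h\,\frac{M(M+1)}2\le D\sum_im_iw_i\le\frac Dh\nrm w_2^2.
\]
Thus $D(q,w)\ge(hM)^2/(2\nrm w_2^2)$. As $h\to0$ we have $hM\to\nrm w_1$.
\end{proof}

\begin{rem}
For unequal weights the upper bound need not be exact. Take $w=(1,4)$, where it
equals $21/17$. Given a $1$-Lipschitz $\varphi$, put
$a(x_1)=\min_{x_2}\varphi(x)$ and
$b(x_2)=\min\{2,\min_{x_1}(\varphi(x)-a(x_1))\}$. The function $\varphi-a$ takes
values in $[0,4]$ and varies by at most $2$ when $x_1$ changes. Hence $a$, $b$
and $\varphi-a-b$ have oscillations at most $1$, $2$ and $2$, and
\[
\nrm\kappa_{\Phi,w}\le N(\kappa):=
\TV{\kappa_{\{1\}}}+2\TV{\kappa_{\{2\}}}+2\TV\kappa.
\]
The seminorm $\frac19N+\frac89\Psi_w^{\mathrm{id}}$ equals $\frac{11}9w_i$ on
$i$-edges, so $D(q,w)\le11/9<21/17$ for every $q$.
\end{rem}

From now on all weights equal $1$. Let $A_q(n,d)$ be the largest size of a subset
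of $\X^n$ whose points are at mutual distance at least $d$. When Reed--Solomon
codes are unavailable, arbitrary codes can take their place. We then replace
\eqref{eq:identity} by random signs and edge isoperimetry, a combination used for
grids in \cite{GORY}.

\begin{thm}\label{thm:codes}
For all $q\ge2$ and $n\ge1$,
\[
D(q,n)\ge\frac1n\sum_{d=1}^n\log_qA_q(n,d)-\frac4{\ln q}.
\]
\end{thm}
\begin{proof}
We first recall the edge-isoperimetric inequality: if $A\subset\X^n$ has density
$\alpha>0$, then
\begin{equation}\label{eq:iso}
2\alpha\ln(1/\alpha)\le\mathcal I(\one_A)\ln q.
\end{equation}
To check it, let $Z$ be uniform on $A$, and let $m_i\in[1,q]$ count the points of
$A$ that agree with $Z$ outside coordinate $i$. The chain rule and the concavity
of the logarithm give
\[
\ln|A|\ge\sum_iH(Z_i\mid Z_{[n]\setminus\{i\}})=\sum_i\E\ln m_i
\ge\ln q\sum_i\E\frac{m_i-1}{q-1}.
\]
Subtract this from $n\ln q$ and use
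$\mathcal I(\one_A)=2\alpha\sum_i\E\frac{q-m_i}{q-1}$.

Put $M_d=2\lfloor A_q(n,d)/2\rfloor$. These numbers are nonincreasing in $d$, and
$M_d\ge\frac23A_q(n,d)$ since $A_q(n,d)\ge2$. If $\ln M_1\le3$, the asserted bound
is negative, so assume otherwise. For $3\le v\le\ln M_1$, let $d(v)$ be the
largest $d$ with $M_d\ge e^v$. Take a code of size $M=M_{d(v)}$ and distance at
least $d(v)$, split it into pairs $(x^{(j)},y^{(j)})$, and set
\[
\lambda_v=\frac2M\sum_{j=1}^{M/2}\varepsilon_j
\bigl(\delta_{\sigma x^{(j)}}-\delta_{\sigma y^{(j)}}\bigr),
\]
where the $\varepsilon_j$ are uniform signs, independent of each other and of
$\sigma$. We use the same paired code for all $v$ with the same $d(v)$. By
Remark~\ref{rem:facts}(a), $\nrm{\lambda_v}_\Phi\ge d(v)$.

Let $A$ have density $\alpha=e^{-u}\le1/2$. Then
$\E|\ip{\lambda_v}{\one_A}|\le2\alpha$, and averaging over the signs gives
$\E\ip{\lambda_v}{\one_A}^2\le4\alpha/M$. Therefore
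\[
\int_3^{\ln M_1}\E|\ip{\lambda_v}{\one_A}|\,dv
\le2\alpha\int_3^\infty\min\{1,e^{(u-v)/2}\}\,dv\le2\alpha u.
\]
For the last step, the integral equals $u-1$ if $u\ge3$. If $\ln2\le u\le3$ it
equals $2e^{(u-3)/2}$, which is convex in $u$ and at most $u$ at both endpoints.

By \eqref{eq:iso}, the left side is at most $\mathcal I(\one_A)\ln q$. Both
quantities are unchanged when $A$ is replaced by its complement, so this holds
for all $A$. By Remark~\ref{rem:facts}(d) it holds with any $g\in K_n$ in place of
$\one_A$. If $N$ satisfies \eqref{eq:dist}, we conclude that
\[
nD\ln q\ge\int_3^{\ln M_1}\E N(\lambda_v)\,dv
\ge\sum_{d=1}^n(\ln M_d-3)_+\ge\sum_{d=1}^n(\ln A_q(n,d)-4).\qedhere
\]
\end{proof}

If the Singleton bound $A_q(n,d)\le q^{n-d+1}$ is attained for all $d$, the main
term in Theorem~\ref{thm:codes} is $(n+1)/2$. Over a small alphabet, Plotkin's
bound rules this out (see \cite{MS} for both). The next theorem is the
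corresponding improvement of the $\Phi$-$\Psi$ inequality.

\begin{thm}\label{thm:plotkin}
For all $q\ge2$, all integers $1\le m\le n$ and all $\kappa\in K_n^0$,
\begin{equation}\label{eq:plotkin}
\nrm\kappa_\Phi\le\Bigl(1-\frac1q\Bigr)\Psibar(\kappa)+\frac nq\,\tau_m(\kappa)
+\Bigl(2m+\frac{2n\ln n}{qm}\Bigr)\tau_n(\kappa).
\end{equation}
\end{thm}

\begin{rem}
We start from Goldstein's maximal coupling \cite{Go}, whose connection with
$\eta$-mixing bounds is explained in \cite{KRag}. Inequality \eqref{eq:phipsi}
charges full price for every coordinate on which that coupling does not force
agreement. We resample so that about a fraction $1/q$ of those coordinates agree
by chance. The use of the entropy chain rule along a random ordering is in the
spirit of correlation rounding \cite{RT}.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:plotkin}]
By homogeneity, assume $\kappa=\mu-\nu$ for probability measures with disjoint
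supports, so that $\tau_n(\kappa)=1$. Let $\pi$ be a uniform permutation of $[n]$
and $T_k=\{\pi(1),\dots,\pi(k)\}$.

Given $\pi$, couple $\mu$ and $\nu$ in stages $k=n,n-1,\dots,0$. At stage $k$, in
each cell $\{x:x_{T_k}=z\}$, pair as much as possible of the remaining $\mu$-mass
with the remaining $\nu$-mass. No earlier pair straddles two such cells, so the
$\mu$-mass left after stage $k$ is
$\sum_z(\kappa_{T_k}(z))_+=\TV{\kappa_{T_k}}$. Let $(X,Y)$ be drawn from this
coupling, and let $L\in\{0,\dots,n-1\}$ be the stage at which it was paired. Then
\begin{equation}\label{eq:stage}
X_{T_L}=Y_{T_L},\qquad\PP\{L<k\}=\tau_k(\kappa),\qquad\E(n-L)=\Psibar(\kappa).
\end{equation}
For every value of $\pi$ the marginals are $\mu$ and $\nu$. Thus each of $X$ and
$Y$, taken separately, is independent of $\pi$.

Put $J=\lfloor L/m\rfloor$, and let $U$ be uniform on $\{0,\dots,m-1\}$ and
independent of everything so far. On $\{J\ge1\}$ define
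\[
R=(J-1)m+U,\qquad G=(R,\pi_1^R,X_{T_R}),
\]
so that $R+1\le L\le R+2m$. On $\{J=0\}$ give $G$ a separate value $*$. Let $Y'$
be conditionally independent of $X$ given $G$, with the same conditional law as
$Y$. Then $(X,Y')$ is a coupling of $\mu$ and $\nu$, and we estimate its cost.

Condition on a value $g\ne*$ of $G$, with $R=r$, and write $I=\pi(r+1)$. Since
$r+1\le L$, we have $X_I=Y_I$. On $([n]\setminus T_r)\times\X$, let $\omega$ be
the conditional law of $(I,X_I)=(I,Y_I)$, and put
\[
\xi(i,a)=\frac{\PP\{X_i=a\mid G=g\}}{n-r},\qquad
\xi'(i,a)=\frac{\PP\{Y_i=a\mid G=g\}}{n-r}.
\]
Define $\epsilon(g)=\ln(n-r)-H(I\mid X,G=g)$, and define $\epsilon'(g)$ likewise
with $Y$ in place of $X$. The number $\epsilon(g)$ is the relative entropy of
$\law(I,X\mid G=g)$ with respect to the product of the uniform law on
$[n]\setminus T_r$ and $\law(X\mid G=g)$. Applying the map
$(i,x)\mapsto(i,x_i)$ gives $\KL(\omega\|\xi)\le\epsilon(g)$. In the same way
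$\KL(\omega\|\xi')\le\epsilon'(g)$. The Jensen and Cauchy--Schwarz inequalities
now yield
\[
e^{-(\epsilon(g)+\epsilon'(g))/2}
\le\exp\Bigl(\sum\omega\ln\frac{\sqrt{\xi\xi'}}{\omega}\Bigr)
\le\sum\sqrt{\xi\xi'}\le\Bigl(q(n-r)\sum\xi\xi'\Bigr)^{1/2}.
\]
The words $X$ and $Y'$ agree on $T_r$. Their expected number of agreements
outside $T_r$ is
\[
(n-r)^2\sum\xi\xi'\ge\frac{n-r}q\bigl(1-\epsilon(g)-\epsilon'(g)\bigr).
\]
Hence
\begin{equation}\label{eq:cell}
\E[d(X,Y')\mid G=g]\le\Bigl(1-\frac1q\Bigr)(n-r)
+\frac nq\bigl(\epsilon(g)+\epsilon'(g)\bigr).
\end{equation}

Next we average the error terms. Since $X_{T_r}$ is determined by $(\pi_1^r,X)$,
\[
\E[\epsilon(G);J\ge1]=\frac1m\sum_{j\ge1}\PP\{J=j\}\sum_{r=(j-1)m}^{jm-1}
\bigl[\ln(n-r)-H(\pi(r+1)\mid\pi_1^r,X,J=j)\bigr],
\]
where $j$ runs over values of positive probability. The bracket is nonnegative
for all $0\le r<n$ and all such $j$, including $j=0$. Extend both sums to these
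full ranges and apply the chain rule. As $H(\pi\mid X)=\ln n!$, we get
\[
\E[\epsilon(G);J\ge1]\le\frac{H(\pi\mid X)-H(\pi\mid X,J)}m
\le\frac{H(J)}m\le\frac{\ln n}m.
\]
The same bound holds for $\epsilon'$, because $X_{T_R}=Y_{T_R}$.

On $\{J\ge1\}$ we have $n-R\le n-L+2m$. On $\{J=0\}=\{L<m\}$ we have
$d(X,Y')\le n\le(1-1/q)(n-L+2m)+n/q$. Together with \eqref{eq:cell}, this gives
\[
\E d(X,Y')\le\Bigl(1-\frac1q\Bigr)\E(n-L+2m)+\frac nq\,\PP\{L<m\}
+\frac{2n\ln n}{qm}.
\]
Now \eqref{eq:plotkin} follows from \eqref{eq:stage} and
Remark~\ref{rem:facts}(a).
\end{proof}

\begin{cor}\label{cor:small}
For all $q\ge2$ and $n\ge2$,
\begin{equation}\label{eq:twosided}
\frac{n+1}2-\frac{n+6}{\log_2q}\le D(q,n)
\le\Bigl(1-\frac1q\Bigr)\frac{n+1}2+5\sqrt{\frac{n\ln n}q}+3.
\end{equation}
Furthermore:
\begin{enumerate}
\item[(i)] $D(q_n,n)/n\to1/2$ as $n\to\infty$ if and only if $q_n\to\infty$;
\item[(ii)] $D(q,n)<(n+1)/2$ whenever $q\le n/(200\ln n)$;
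\item[(iii)] $\bigl(\frac12-\frac1{4\ln2}\bigr)n-6\le D(2,n)
\le\frac n4+O(\sqrt{n\ln n})$.
\end{enumerate}
\end{cor}
\begin{proof}
The Gilbert--Varshamov bound \cite{MS} states that $A_q(n,d)\ge q^n/V(d-1)$, where
$V(r)$ is the size of a Hamming ball of radius $r$. Since $V(r)\le2^nq^r$,
Theorem~\ref{thm:codes} gives the left side of \eqref{eq:twosided}.

For the right side, put $s=\sqrt{n\ln n/q}$ and $m=\lceil s\rceil\in[n]$. The
right side of \eqref{eq:plotkin} is an $\ell_1$-seminorm. Its value on an edge
exceeds $(1-1/q)(n+1)/2$ by $m/q+2m+2s^2/m\le5s+3$, and
Remark~\ref{rem:facts}(b) applies.

Claim (i) follows from \eqref{eq:twosided}. Under the hypothesis of (ii) we have
$n/q>138$ and $s\le n/(q\sqrt{200})$, so $5s+3<n/(2q)$. The upper bound in (iii)
is a case of \eqref{eq:twosided}. For the lower bound, use
$V(r)\le2^{nh(r/n)}$ for $r\le n/2$, where $h$ is the binary entropy in bits. As
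$1-h$ decreases on $[0,1/2]$,
\[
\frac1n\sum_{d=1}^n\log_2A_2(n,d)\ge\sum_{0\le r\le n/2}\bigl(1-h(r/n)\bigr)
\ge n\int_0^{1/2}(1-h(t))\,dt=\Bigl(\frac12-\frac1{4\ln2}\Bigr)n,
\]
and Theorem~\ref{thm:codes} completes the proof.
\end{proof}

Thus, for $n\ge2$, the least alphabet size at which $\Psibar$ is optimal lies
between $n/(200\ln n)$ and $2n$.

\section{Applications to martingale differences}\label{sec:apps}
Let $n\ge2$, let $X$ have law $\PP$ on $\X^n$, and let $f$ be $1$-Lipschitz for
the Hamming metric. For $i<n$, $y\in\X^{i-1}$ and letters $a,a'$ such that both
$ya$ and $ya'$ have positive probability, put
\[
\kappa_i(y,a,a')=\law(X_{i+1}^n\mid X_1^i=ya)-\law(X_{i+1}^n\mid X_1^i=ya')
\in K^0_{n-i}.
\]
The two corresponding conditional expectations of $f$ differ by at most
$1+\nrm{\kappa_i(y,a,a')}_\Phi$. Hence all the martingale differences
$V_i=\E[f\mid X_1^i]-\E[f\mid X_1^{i-1}]$ satisfy $|V_i|\le1+\rho(\PP)$, where
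\[
\rho(\PP)=\max_{i,y,a,a'}\nrm{\kappa_i(y,a,a')}_\Phi.
\]
The method of \cite{KR,K} replaces the $\Phi$-norm on $K_{n-i}^0$ by a dominating
$\ell_1$-seminorm $N_i$, chosen independently of $\PP$. This gives
\[
|V_i|\le1+\theta_i(\PP),\qquad
\theta_i(\PP)=\max_{y,a,a'}N_i(\kappa_i(y,a,a')),
\]
and the squares of these bounds are summed in Azuma's inequality. For
$N_i=\Psi^{\mathrm{id}}$, the number $\theta_i$ is at most the sum
$\sum_{j>i}\bar\eta_{ij}$ of the mixing coefficients used in \cite{K}. We can now
say exactly how large $\sum_i\theta_i^2$ must be, in the worst case, relative to
$\rho^2$.

\begin{cor}\label{cor:mart}
Let $n\ge2$ and $q\ge2n$. For any $\ell_1$-seminorms $N_i\ge\nrm{\cdot}_\Phi$ on
$K^0_{n-i}$, $1\le i<n$,
\[
\sup_{\PP:\,\rho(\PP)>0}\ \frac1{\rho(\PP)^2}\sum_{i=1}^{n-1}\theta_i(\PP)^2
\ge\frac14\sum_{k=2}^nk^2.
\]
Equality holds when every $N_i$ is the averaged norm $\Psibar$ on $K_{n-i}^0$.
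\end{cor}
\begin{proof}
For $N_i=\Psibar$ we have $\theta_i\le\frac{n-i+1}2\rho$, so only the lower bound
needs proof. Restrict to a subalphabet $\FF_p$ with $p\ge n$. Choose $z$ uniformly
in $\FF_p^n$, and for each $i<n$ choose a uniform neighbor $u^{(i)}$ of
$z_{i+1}^n$ in $\FF_p^{n-i}$. By \eqref{eq:avgedge}, the edge
$\beta_i=\delta_{u^{(i)}}-\delta_{z_{i+1}^n}$ satisfies
$\E N_i(\beta_i)\ge(n-i+1)/2$. By Jensen's inequality we can fix an outcome with
\[
\sum_{i<n}N_i(\beta_i)^2\ge\frac14\sum_{k=2}^nk^2.
\]
Pick letters $z_i'\ne z_i$. For small $\varepsilon>0$, let $\PP_\varepsilon$ give
mass $\varepsilon$ to each word $z_1^{i-1}z_i'u^{(i)}$, $i<n$, and the remaining
mass to $z$. The only prefix of length $i-1$ with more than one continuation is
$z_1^{i-1}$, and its continuations are $z_i'$ and $z_i$. As $\varepsilon\to0$,
$\kappa_i(z_1^{i-1},z_i',z_i)\to\beta_i$. Hence $\rho(\PP_\varepsilon)\to1$ and
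$\theta_i(\PP_\varepsilon)\to N_i(\beta_i)$.
\end{proof}

So every choice of seminorms leads to a variance proxy of at least $n^3/12$ for
some process whose martingale differences are bounded by an absolute constant.
This is a limitation of the method; it does not assert that such processes
concentrate poorly.

\begin{thebibliography}{99}

\bibitem{Ch}
Moses Charikar, ``Similarity estimation techniques from rounding algorithms.''
{\it Proc. 34th ACM Symposium on Theory of Computing}, 380--388, 2002.

\bibitem{DL}
Michel Deza and Monique Laurent, {\it Geometry of Cuts and Metrics}. Springer,
1997.

\bibitem{DKO}
Stephen J. Dilworth, Denka Kutzarova and Mikhail I. Ostrovskii, ``Cycle spaces:
invariant projections and applications to transportation cost.''
arXiv:2305.12582, 2023.

\bibitem{GO}
Chris Gartland and Mikhail Ostrovskii, ``Lower estimates for $L_1$-distortion of
transportation cost spaces.'' arXiv:2602.14852, 2026.

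\bibitem{GORY}
Chris Gartland, Mikhail Ostrovskii, Yuval Rabani and Robert Young,
``$L_1$-distortion of earth mover distances and transportation cost spaces on
high dimensional grids.'' arXiv:2602.19434, 2026.

\bibitem{Go}
Sheldon Goldstein, ``Maximal coupling.'' {\it Z. Wahrsch. Verw. Gebiete},
46:193--204, 1979.

\bibitem{KN}
Subhash Khot and Assaf Naor, ``Nonembeddability theorems via Fourier analysis.''
{\it Math. Ann.}, 334:821--852, 2006.

\bibitem{K}
Leonid Kontorovich, ``A linear programming inequality with applications to
concentration of measure.'' arXiv preprint, October 2006.

\bibitem{KRag}
Aryeh Kontorovich and Maxim Raginsky, ``Concentration of measure without
independence: a unified approach via the martingale method.''
arXiv:1602.00721, 2016.

\bibitem{KR}
Leonid Kontorovich and Kavita Ramanan, ``Concentration inequalities for dependent
random variables via the martingale method.'' {\it Ann. Probab.},
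36:2126--2158, 2008.

\bibitem{MS}
F. J. MacWilliams and N. J. A. Sloane, {\it The Theory of Error-Correcting
Codes}. North-Holland, 1977.

\bibitem{NS}
Assaf Naor and Gideon Schechtman, ``Planar earthmover is not in $L_1$.''
{\it SIAM J. Comput.}, 37:804--826, 2007.

\bibitem{RT}
Prasad Raghavendra and Ning Tan, ``Approximating CSPs with global cardinality
constraints using SDP hierarchies.'' {\it Proc. 23rd ACM--SIAM Symposium on
Discrete Algorithms}, 373--387, 2012.

\bibitem{Sh}
Adi Shamir, ``How to share a secret.'' {\it Comm. ACM}, 22:612--613, 1979.

\bibitem{Sm}
Wayne E. Smith, ``Various optimizers for single-stage production.''
{\it Naval Res. Logist. Quart.}, 3:59--66, 1956.

\end{thebibliography}
\end{document}
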